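# Worst-case accuracy of Gallager's two-parameter bound and its attainment by hierarchical codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the error exponent is lost through Gallager's inequality when the resulting bound is evaluated exactly and optimized over both of its parameters. The channel is a fixed binary symmetric channel with dispersion $V$. For every sequence of binary codes whose maximal error probability has exponent $E$, we prove that the bound has exponent at least $(1-o(1))\sqrt{32/V}\,E^{3/2}$ as $E\to0$. Linear codes with a two-level hierarchy attain this value, including the constant. For every $E$ strictly between zero and the exponent at the critical rate, we also give hierarchical codes for which the two-parameter bound beats the conventional one-parameter bound and is still not tight. The gain from the second parameter can exceed any given factor if the crossover probability is small enough.

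## 1. Introduction

Estimating the probability of a decoding error is a basic task of information theory, and statistical mechanics has contributed much to it [1, 2]. The usual starting point is Gallager's inequality [3, 4], which replaces the indicator of an error by a power of a partition function. It has two free parameters, which act as an inverse temperature and a replica number.

For independent random codewords the two parameters can be tied together, and the bound still gives the exact exponent of the ensemble [5]. Less is known for correlated codewords. The two-parameter bound was evaluated by the replica method for low-density parity-check codes in [6], and many bounds for linear codes are relaxations of it [7]. For hierarchical ensembles on broadcast channels, Kaspi and Merhav [8] improved the exponents by avoiding such relaxations.

Obuchi, Takahashi and Takeda [9] applied the replica method to Merhav's hierarchical random code ensemble [10]. They stressed that Gallager's inequality is the only step at which their calculation can lose, and proposed the same approach for other correlated codes. They also suggested that the second parameter becomes significant in the presence of correlations. In their example, however, it improves only a subdominant term. This leaves two questions: how much can the inequality itself lose, and how much can the second parameter recover?

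Here we answer these questions for the binary symmetric channel (BSC), without the replica method. Let $E$ be the exponent of the maximal error probability. For small $E$ we show that the worst possible exponent of the fully optimized bound is asymptotic to $\sqrt{32/V}\,E^{3/2}$. The guarantee holds for all binary codes, and the matching examples are linear codes with two hierarchical levels. Hence an exact evaluation of the bound can miss all but a vanishing fraction of the exponent. We also confirm the suggestion of [9]. For a sufficiently small crossover probability there are codes for which two parameters give almost the whole exponent and one parameter gives almost none of it.

The closest earlier results for arbitrary codes concern the tightness of the union bound, studied by Barg and McGregor [11] and Burnashev [12] in order to bound the reliability function at low rates. Our subject is the range of small exponents, where the union bound can be useless. We know of no earlier worst-case result for Gallager's bound in this range. The proof applies the entropy method of concentration theory [13] to a restricted form of Arimoto's function [14]. Isoperimetric ideas were applied to decoding errors earlier by Tillich and Zémor [15].

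Section 2 defines the exponents. In section 3 we derive the guarantee for general codes, and in section 4 we construct the hierarchical examples. Section 5 concludes. One elementary inequality is proved in the appendix.

## 2. Gallager's bound

### 2.1. Definitions

Consider the BSC with crossover probability $0<p<1/2$, and put
$$q=1-p,\qquad F=\ln(q/p),\qquad V=pqF^2 .$$
A code consists of $M\ge2$ words $x_1,\dots,x_M\in\{0,1\}^N$. Message $m$ produces the output $y$ with probability $w_m(y)=q^Ne^{-Fd_{\rm H}(x_m,y)}$, where $d_{\rm H}$ is the Hamming distance. We write $\langle\cdot\rangle$ and $\Pr$ for averages and probabilities over a uniform message and its output. The notation $\langle f;S\rangle$ restricts the average to an event $S$. Averages over a random code are written $[\cdot]$.

Define
$$U(m,y)=\max_{m'\ne m}\frac{w_{m'}(y)}{w_m(y)},\qquad T_\lambda(m,y)=\sum_{m'\ne m}\left(\frac{w_{m'}(y)}{w_m(y)}\right)^{\lambda}. \tag{1}$$
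Maximum likelihood decoding fails on the set $\mathcal E=\{(m,y):U\ge1\}$, where ties count as failures. Let $\bar P$ and $P_{\max}$ be the average and the maximum over messages of the error probability. They are equal for a linear code.

Gallager's inequality states that $\bar P\le\langle T_\lambda^\rho\rangle$ for all $\lambda,\rho>0$. The parameter $\rho$ is the replica number, denoted by $n$ in [9]. The optimized one-parameter and two-parameter bounds are
$$B_1=\inf_{\rho>0}\langle T_{1/(1+\rho)}^{\rho}\rangle,\qquad B_2=\inf_{\lambda,\rho>0}\langle T_\lambda^\rho\rangle=\inf_{s>0}\langle U^s\rangle . \tag{2}$$
The last equality holds because $T_\lambda^{s/\lambda}$ decreases to $U^s$ as $\lambda\to\infty$.

For a sequence of codes with $N\to\infty$ we set
$$E=-\lim\frac{\ln P_{\max}}N,\qquad G_1=-\lim\frac{\ln B_1}N,\qquad G_2=-\lim\frac{\ln B_2}N. \tag{3}$$
If necessary we pass to a subsequence on which the limits exist. Our bounds hold for every such subsequence. Clearly $0\le G_1\le G_2$, and $G_2\le E$ for linear codes. Limits in $E$ or $p$ are always taken after $N\to\infty$.

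### 2.2. Random coding functions

Let $h$ be the binary entropy and $D(\cdot\|\cdot)$ the relative entropy, both in nats. With $\lambda=1/(1+\rho)$, put
$$E_0(\rho)=\rho\ln2-(1+\rho)\ln(p^\lambda+q^\lambda),\qquad p_\rho=\frac{p^\lambda}{p^\lambda+q^\lambda},\qquad D_\rho=D(p_\rho\|p).$$
Differentiation gives
$$E_0'(\rho)=\ln2-h(p_\rho),\qquad E_0(\rho)-\rho E_0'(\rho)=D_\rho,\qquad E_0''(0)=-V. \tag{4}$$
The function $D_\rho$ increases from $D_0=0$. The exponent at the critical rate is $E_{\rm cr}=D_1$.

For $0<E<E_{\rm cr}$, define $\rho_E\in(0,1)$ by $D_{\rho_E}=E$, and let $R_E=E_0'(\rho_E)$. This is the rate at which the random coding and sphere-packing exponents both equal $E$. For any $E>0$ and $0<\rho\le1$ we put
$$\gamma_E(\rho)=\begin{cases}E&\text{for } D_\rho\le E,\\ E_0(\rho)-\rho R_E&\text{for } D_\rho>E.\end{cases} \tag{5}$$

## 3. General codes

We estimate separately the contributions of successful and failed decoding to Gallager's bound. No structure of the code is assumed.

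### 3.1. Successful decoding

Fix a message $m$ and $\lambda\ge1/2$. Let $y^i$ be $y$ with its $i$th bit reversed, and introduce the generator of a single-spin-flip dynamics,
$$\mathcal Lg(y)=\sum_{i=1}^Nc_i(y)\{g(y^i)-g(y)\}.$$
Here $c_i(y)=p$ if $y$ agrees with $x_m$ at position $i$, and $c_i(y)=q$ otherwise. Detailed balance gives $\sum_yw_m(y)\mathcal Lg(y)=0$ for every $g$.

Consider $f_{m'}=(w_{m'}/w_m)^{1/2}$. A flip changes it only at a position where $x_m$ and $x_{m'}$ differ. There, a flip away from $x_m$ multiplies it by $q/p$, and the reverse flip multiplies it by $p/q$. Hence
$$\mathcal Lf_{m'}(y)=(q-p)\{d_{\rm H}(x_{m'},y)-d_{\rm H}(x_m,y)\}f_{m'}(y). \tag{6}$$

The function $f=T_\lambda^{1/(2\lambda)}$ is the $\ell^{2\lambda}$ norm of the vector $(f_{m'})_{m'\ne m}$. On positive vectors this norm is convex, increasing and homogeneous of degree one. If $f(y)<1$, every difference of distances in (6) is at least one. Convexity and Euler's identity then give
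$$\mathcal Lf\ge\sum_{m'\ne m}\frac{\partial f}{\partial f_{m'}}\mathcal Lf_{m'}\ge(q-p)f .$$

Now take $g=\min(f,q/p)$. Where $f<1$ we have $\mathcal Lg=\mathcal Lf$, since a flip multiplies $f$ by at most $q/p$. Elsewhere $\mathcal Lg\ge-Nq/p$. Because $\mathcal Lg$ has mean zero for each $m$, we obtain
$$\langle T_\lambda^{1/(2\lambda)};T_\lambda<1\rangle\le\kappa\Pr(T_\lambda\ge1),\qquad \kappa=\frac{Nq}{p(q-p)}. \tag{7}$$
Letting $\lambda\to\infty$ gives $\langle U^{1/2};U<1\rangle\le\kappa\bar P$. By Jensen's inequality,
$$\langle U^s;U<1\rangle\le(\kappa\bar P)^{2s}\qquad(0<s\le1/2). \tag{8}$$

### 3.2. Failed decoding

In the rest of this section, $0<\rho\le1$ and $\lambda=1/(1+\rho)$. For a probability distribution $\pi$ on the messages, define a partition function containing only the messages that are decoded incorrectly:
$$Z(y)=\sum_{m:(m,y)\in\mathcal E}(\pi_mw_m(y))^\lambda,\qquad A_\pi(\rho)=\sum_yZ(y)^{1+\rho}. \tag{9}$$
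Let $A(\rho)=\max_\pi A_\pi(\rho)$ and $\phi(\rho)=\ln A(\rho)$. We derive a differential inequality for $\phi$ and then integrate it.

**Variational representation.** For a probability distribution $\nu$ on $\mathcal E$, let $H(\nu)$ be the conditional entropy of $m$ given $y$. Let $\bar\nu$ be the marginal of $m$, and put
$$J(\nu)=\sum_{m,y}\nu(m,y)\ln\frac{\nu(y|m)}{w_m(y)}.$$
Apply the Gibbs variational principle first to $m$ given $y$, and then to $y$. This gives
$$\ln A_\pi=\max_\nu\{\rho H(\nu)-J(\nu)-D(\bar\nu\|\pi)\},$$
with the unique maximizer
$$\nu(m,y)=(\pi_mw_m(y))^\lambda Z(y)^\rho/A_\pi\qquad\text{on }\mathcal E. \tag{10}$$
Maximization over $\pi$ yields
$$\phi(\rho)=\max_\nu\{\rho H(\nu)-J(\nu)\}. \tag{11}$$
Any maximizer in (11) has the form (10), with $\pi=\bar\nu$ and $A_\pi=A$. We fix one.

By (11), $\phi$ is convex, nondecreasing and Lipschitz, and it extends to $\phi(0)=\ln P_{\max}$. Wherever it is differentiable, $\phi'=H(\nu)$, so that
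$$\rho\phi'(\rho)-\phi(\rho)=J(\nu). \tag{12}$$

**Reduction to one bit.** We use Han's inequality for relative entropy [13, chapter 4]. It states that the relative entropy with respect to a product measure is at most the sum of the relative entropies of the single coordinates, each conditioned on all the others. Applied for each $m$, it gives
$$J(\nu)\le\sum_{\text{edges}}\sum_m\Phi\big(\nu(m,y^+),\nu(m,y^-)\big),\qquad \Phi(a,b)=(a+b)D\Big(\frac b{a+b}\Big\|p\Big). \tag{13}$$
The first sum runs over the edges of the cube $\{0,1\}^N$. The endpoint nearer to $x_m$ is $y^+$, and the other is $y^-$. The function $\Phi$ is convex and homogeneous, hence subadditive. Also $\Phi(a,b)\le(a+b)\ln(1/p)$.

Fix an edge in direction $i$, with endpoints $y_0,y_1$ labelled by their $i$th bit. Let $S$ be the set of messages that fail at both endpoints. For $x=0,1$, let $Q_x$ be the sum of $(\pi_mw_m(y_x))^\lambda$ over those $m\in S$ whose codeword has $i$th bit $x$. With $a=e^{-\lambda F}$, the contributions of $S$ to $Z(y_0)$ and $Z(y_1)$ are
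$$Z_0=Q_0+aQ_1,\qquad Z_1=aQ_0+Q_1 .$$
On this edge, define $\nu^\circ(m,y_x)=(\pi_mw_m(y_x))^\lambda Z_x^\rho/A$ for $m\in S$, and $\nu^\circ=0$ otherwise. Then $\nu^\circ\le\nu$, and by subadditivity we may treat $\nu^\circ$ and $\nu-\nu^\circ$ separately in (13).

In the appendix we prove
$$Q_0\Phi(Z_0^\rho,aZ_1^\rho)+Q_1\Phi(Z_1^\rho,aZ_0^\rho)\le D_\rho\,(Z_0^{1+\rho}+Z_1^{1+\rho}). \tag{14}$$
Thus $\nu^\circ$ contributes at most $D_\rho$ times its mass. Its total contribution from the edges in direction $i$ is at most $D_\rho$.

For the remainder, note that at most one message is decoded correctly at each output. Hence $Z(y_x)-Z_x$ consists of at most one term of (9). It is therefore at most $\mu(y_x)^\lambda$, where
$$\mu(y)=\sum_{m:(m,y)\in\mathcal E}\pi_mw_m(y),\qquad\sum_y\mu(y)\le P_{\max}.$$
The mass of $\nu-\nu^\circ$ at $y_x$ is then
$$\frac{Z(y_x)^{1+\rho}-Z_x^{1+\rho}}A\le\frac{2Z(y_x)^\rho\mu(y_x)^\lambda}A .$$
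By Hölder's inequality, $\sum_yZ^\rho\mu^\lambda\le A^{1-\lambda}P_{\max}^\lambda$. Summing over the $N$ directions, we conclude from (12) and (13) that
$$\rho\phi'-\phi\le ND_\rho+2N\ln(1/p)\,(P_{\max}/A)^{\lambda}. \tag{15}$$

**Integration.** This step follows Herbst's argument [13]. Put
$$A_0=(2N\ln(1/p))^2P_{\max}>P_{\max},\qquad E_N=-(1+\ln A_0)/N,$$
so that $E_N\to E$. Since $\lambda\ge1/2$, the last term of (15) is at most one whenever $A\ge A_0$. By (4), the function
$$r\longmapsto\frac{\phi(r)+NE_0(r)+1}r$$
is nonincreasing in that range.

If $A(\rho)>A_0$, we compare its value at $\rho$ with its value at a point $r\in(0,\rho)$ where $A(r)=A_0$. This gives
$$-\frac{\phi(\rho)}N\ge E_0(\rho)-\rho\sup_{0<r\le\rho}\frac{E_0(r)-E_N}r .$$
If $A(\rho)\le A_0$, the same inequality follows from the term $r=\rho$. The function under the supremum has derivative $(E_N-D_r)/r^2$. For $E_N>0$ the right-hand side is therefore $\gamma_{E_N}(\rho)$. Thus, for $E>0$,
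$$A(\rho)\le e^{-N\gamma_E(\rho)+o(N)}. \tag{16}$$

### 3.3. Result

Take $\pi$ uniform in (9), and write $T=T_\lambda$ and $s=\lambda\rho=\rho/(1+\rho)$. If some message $m$ is decoded correctly at $y$, put $Z_*(y)=(w_m(y)/M)^\lambda$. Otherwise put $Z_*(y)=0$.

A correctly decoded pair $(m,y)$ has probability $Z_*^{1+\rho}$ and satisfies $T=Z/Z_*$. Therefore
$$\langle T^{1+\rho};U<1\rangle\le A,\qquad\Pr(T\ge1)\le\bar P+A\le2A .$$
By (7), $\langle T^{(1+\rho)/2};T<1\rangle\le2\kappa A$. Splitting at $T=1$, we get
$$\sum_yZZ_*^\rho=\langle T;U<1\rangle\le(2\kappa+1)A .$$
The failed pairs then contribute
$$\langle T^\rho;U\ge1\rangle\le\sum_yZ(Z+Z_*)^\rho\le\sum_y(Z^{1+\rho}+ZZ_*^\rho)\le4\kappa A .$$
We combine these estimates with $U^s\le T^\rho$, with (8), and with Jensen's inequality on $\{T<1\}$. The outcome is
$$\langle U^s\rangle\le(\kappa\bar P)^{2s}+4\kappa A,\qquad\langle T^\rho\rangle\le(2\kappa A)^{2s}+5\kappa A, \tag{17}$$
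and (16) turns these into bounds on $G_2$ and $G_1$.

For small $E$, expansion of (4) gives, for fixed $x\ge1$,
$$\rho_E\sim\sqrt{2E/V},\qquad\gamma_E(x\rho_E)=\{x(2-x)+o(1)\}E .$$
In the first bound of (17) we take $\rho=x\rho_E$ with $x<2$ arbitrarily close to 2. In the second we take $x=4/3$. We have proved the following.

**Theorem 1.** *Every sequence of binary codes on the BSC whose maximal error probability has exponent $E>0$ satisfies*
$$G_2\ge\max_{0<\rho\le1}\min\Big\{\frac{2\rho}{1+\rho}E,\ \gamma_E(\rho)\Big\},\qquad G_1\ge\max_{0<\rho\le1}\frac{2\rho}{1+\rho}\gamma_E(\rho). \tag{18}$$
*In particular, as $E\to0$ at fixed $p$, uniformly over such sequences,*
$$G_2\ge(1-o(1))\sqrt{32/V}\,E^{3/2},\qquad G_1\ge\Big(\frac{16}{27}-o(1)\Big)\sqrt{32/V}\,E^{3/2}. \tag{19}$$

### 3.4. Discussion

For $E\ge E_{\rm cr}$, the choice $\rho=1$ gives $G_1=G_2=E$ for linear codes. This endpoint is a statement about the union bound, in the line of [11, 12]. We use it only to locate the range in which a loss is possible.

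For $E<E_{\rm cr}$, the two terms in (17) compete. Successful decoding favours $s=1/2$, while failed decoding favours $s$ of order $\sqrt E$. A code that makes both estimates tight must contain two different error mechanisms. We now obtain them from the two levels of a hierarchy.

## 4. Hierarchical codes

### 4.1. General framework

Let $\mathcal C_2$ be a linear code supported on the last $N_2<N$ positions, and let $\mathsf X$ be a binary $k\times N$ matrix. We call
$$\mathcal C=\{u\mathsf X+c:\ u\in\{0,1\}^k,\ c\in\mathcal C_2\} \tag{20}$$
a *two-level linear code*. Its first block depends only on $u$, and its second block depends on the whole message, as in [9, 10].

By linearity we may transmit the zero word. Let $z$ be the noise and $|z|$ its weight. Then $U=\max(U_1,U_2)$, where $U_1$ is the largest likelihood ratio among words with $u\ne0$, and $U_2$ is the largest among the nonzero words of $\mathcal C_2$.

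The first two examples share the following choice of $\mathsf X$. Fix $0<E<E_{\rm cr}$, and put
$$\delta=p_{\rho_E},\qquad s_E=\frac{\rho_E}{1+\rho_E}<\frac12,\qquad g_1(s)=sF\delta-\ln(q+pe^{sF}).$$
The function $g_1$ is strictly concave, with maximum $g_1(s_E)=E$. Assume that the rate $N^{-1}\ln|\mathcal C_2|$ stays below $R_E$ by a positive amount, and that
$$\langle U_2^{1/2}\rangle\le2e^{-NE}. \tag{21}$$
Take the largest $k$ with $M=2^k|\mathcal C_2|\le e^{NR_E}$, and draw $\mathsf X$ uniformly.

Each word with $u\ne0$ is then uniformly distributed. For $\lambda=1-s_E$ we have $h(\delta)=\ln(1+e^{-\lambda F})+\lambda F\delta$, and hence
$$[U_1^\lambda]\le Me^{\lambda F|z|}\Big(\frac{1+e^{-\lambda F}}2\Big)^N\le e^{\lambda F(|z|-N\delta)}.$$
Jensen's inequality and the average over $z$ give
$$[\langle U_1^s\rangle]\le e^{-Ng_1(s)}\qquad(0<s\le1/2). \tag{22}$$

For the opposite direction, let $t$ be the least radius for which a Hamming ball contains on average at least $N^2$ of the words $u\mathsf X$ with $u\ne0$. It satisfies $t<N/2$ for large $N$, and
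$$h(t/N)=h(\delta)+N^{-1}\ln|\mathcal C_2|+o(1). \tag{23}$$
These words are pairwise independent. By Chebyshev's inequality, a given ball contains none of them with probability at most $N^{-2}$. By Markov's inequality, the following therefore holds with probability at least $1-2(N+1)/N^2$: for every weight, at least half of the noise words of that weight lie within distance $t$ of such a word. In that case
$$\langle U^s\rangle\ge\tfrac12e^{-sFt}(q+pe^{sF})^N\qquad\text{for all }s>0. \tag{24}$$

For large $N$ we can thus fix $\mathsf X$ so that (24) holds, and so that $\langle U_1^s\rangle\le4e^{-Ng_1(s)}$ at $s=s_E$ and at one further prescribed value $s\le1/2$. For this code,
$$\bar P\le\langle U_1^{s_E}\rangle+\langle U_2^{1/2}\rangle\le6e^{-NE}. \tag{25}$$
In particular the codewords are distinct. The sphere-packing bound [4, section 5.8] states that codes of asymptotic rate $\ln2-h(\delta)=R_E$ have error exponent at most $D(\delta\|p)=E$. The error exponent of our code is therefore exactly $E$.

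### 4.2. Analysis and result

#### 4.2.1. One bit on the second level

Let $\mathcal C_2$ be the repetition code of length $N_2=\lceil NE/D(\frac12\|p)\rceil$. It fits into the block because $E_{\rm cr}<D(\frac12\|p)$. We have $\langle U_2^s\rangle=(p^sq^{1-s}+p^{1-s}q^s)^{N_2}$, so (21) holds. The exponent of this average is
$$g_2(s)=-\frac{E}{D(\frac12\|p)}\ln(p^sq^{1-s}+p^{1-s}q^s),$$
which increases strictly from $0$ to $E$ on $[0,1/2]$.

On $[s_E,1/2]$ the function $g_1$ decreases strictly from $E$. The two functions therefore cross at a unique point $s_\times\in(s_E,1/2)$, which we take as the prescribed value in section 4.1.

By (23), $t/N\to\delta$. For large $N$, the right-hand side of (24) increases with $s$ on $s\ge1/2$, so that range gives an exponent of at most $g_1(1/2)$. From (24) and $U_2^s\le U^s\le U_1^s+U_2^s$ we obtain
$$G_2=\max_{0<s\le1/2}\min\{g_1(s),g_2(s)\}=g_1(s_\times)<E. \tag{26}$$

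Next consider the one-parameter bound, with $\lambda=1/(1+\rho)$ and $s=\lambda\rho$. Since $T_\lambda^\rho\ge U^s$, its exponent is below $G_2$ by a fixed amount when $s$ lies outside any given neighbourhood of $s_\times$.

Inside a small neighbourhood we have $p_\rho>\delta$. Restrict the average to noise words of weight $j=\lfloor Np_\rho\rfloor$. The code has $2^N/M$ cosets. Hence at least half of these words lie in cosets containing at least $\frac12M2^{-N}\binom Nj$ words of weight $j$, and this number is exponentially large. Every other word of weight $j$ in the coset of $z$ contributes one to $T_\lambda$. Uniformly in the neighbourhood, the exponent of $\langle T_\lambda^\rho\rangle$ is thus at most
$$D_\rho-\rho\{h(p_\rho)-h(\delta)\}=g_1(s)-\rho D(\delta\|p_\rho). \tag{27}$$
The last term is strictly positive at $s=s_\times$. By continuity, (27) is also below $G_2$ by a fixed amount if the neighbourhood is small enough.

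**Theorem 2.** *For every $0<p<1/2$ and every $0<E<E_{\rm cr}$, there is a sequence of two-level linear codes with error exponent $E$ and $G_1<G_2<E$.*

#### 4.2.2. The extremal second level

To match Theorem 1 we need a second level for which (8) is nearly tight at small $s$. Its error probability should be about $e^{-NE}$, while its typical likelihood ratio $U_2$ should be nearly as large as $e^{-2NE}$.

Fix $\eta>0$. Divide the second block into groups of $L$ bits. Call a group *weak* if at least $\tau L$ of its bits are flipped, where $p<\tau<1/2$. Let $\alpha$ be the probability that a group is weak, and put
$$\zeta=(4pq)^{L/2},\qquad\theta=\ln(\alpha/\zeta)-3 .$$
As $L\to\infty$, we have $\theta/L\to D(\frac12\|p)-D(\tau\|p)$. The derivative of $D(\tau\|p)$ at $\tau=1/2$ is $F$. We can therefore fix $\tau$ near $1/2$, and then $L$, so that
$$0<FL(1-2\tau)\le(2+\eta)\theta. \tag{28}$$
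These constants do not depend on $E$.

Now set
$$j=\lceil NE/\theta\rceil,\qquad n=\lfloor j/\zeta\rfloor,\qquad r=\lceil j(\theta+1)/\ln2\rceil .$$
Take the outer code of length $n$ defined by $r$ independent uniform parity checks. Form $\mathcal C_2$ by repeating each of its bits $L$ times. Summing the square roots of the likelihood ratios gives
$$[\langle U_2^{1/2}\rangle]\le2^{-r}(1+\zeta)^n\le e^{-j\theta}\le e^{-NE}.$$
Hence (21) holds with probability at least $1/2$.

With probability tending to one, there are at least $j\alpha/(e\zeta)$ weak groups. They contain at least $(\alpha/(e\zeta))^j=e^{j(\theta+2)}$ subsets of size $j$. Each subset is the support of an outer codeword with probability $2^{-r}$, and these events are pairwise independent. The expected number of such codewords is at least $e^j/2$, so one exists with probability tending to one. Its likelihood ratio is at least $e^{-jFL(1-2\tau)}$.

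By (28) and Markov's inequality, we can fix $\mathcal C_2$ so that (21) holds and $\Pr(U_2\ge e^{-(2+\eta)j\theta})\ge1/2$. Then
$$\langle U^s\rangle\ge\tfrac12e^{-(2+\eta)s(NE+\theta)}\qquad\text{for all }s>0. \tag{29}$$

The length $N_2=nL$ satisfies $N_2/N\to LE/(\zeta\theta)$. Section 4.1 therefore applies for all sufficiently small $E$. Equation (23) gives $t/N\le\delta+O(E)$ for large $N$, with a constant depending on $p$ and $\eta$. Moreover,
$$F(\delta-p)=\sqrt{2VE}+O(E),\qquad\ln(q+pe^{sF})=spF+\tfrac12Vs^2+O(s^3).$$
For small $E$, the right-hand side of (24) thus grows exponentially in $N$ at
$$s_0=(2+\eta)\sqrt{2E/V}.$$
The function $\ln\langle U^s\rangle$ is convex and vanishes at $s=0$. It follows that $\langle U^s\rangle\ge1$ for all $s\ge s_0$. For $s<s_0$ we use (29), and obtain
$$G_2\le(2+\eta)s_0E=(2+\eta)^2\sqrt{2/V}\,E^{3/2}.$$
Since $\eta$ is arbitrary, this matches (19) and proves our main result.

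**Theorem 3.** *Fix $0<p<1/2$. Let $\Gamma(E)$ be the infimum of $G_2$ over all sequences of binary codes whose maximal error probability has exponent $E$. Then*
$$\lim_{E\to0}\frac{\Gamma(E)}{E^{3/2}}=\sqrt{\frac{32}V}. \tag{30}$$
*The same limit holds if the infimum is restricted to two-level linear codes.*

#### 4.2.3. Small crossover probability

Finally, we show that the gap between $G_1$ and $G_2$ can be almost the whole exponent. Fix $0<\rho_0<1/4$, and put
$$\chi(\rho)=2^{\rho_0}\rho\ln2-(2^\rho-1),\qquad\chi_0=\chi(\rho_0)>0 .$$
The inequality $\sinh x>x$ gives $\chi(2\rho_0)<0$. In this subsection, $o(1)$ refers to $p\to0$ after $N\to\infty$.

Let $N=2n$ and $r=\lceil2^{\rho_0}pN\rceil$. Take an outer code of the form (20) with length $n$. Its matrix is uniformly random with $n-r-1$ rows. Its second level is the repetition code of the least length $n_2$ with $(4pq)^{n_2}\le e^{-Np\chi_0}$. Transmit each outer bit twice. For small $p$, the result is again a two-level linear code.

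Let $k_1$ and $k_2$ be the numbers of pairs with one and two flipped bits. Then $U\le e^{2Fk_2}$. The sum of the likelihood ratios of the words with $u\ne0$ has ensemble average at most
$$Y=2^{k_1-r}e^{2Fk_2}(1+e^{-2F})^n .$$
Given the noise, the event $U_1\ge1$ therefore has probability at most $\min(1,Y)\le Y^{\rho_0}$.

Choose $s=\frac12-2\rho_0$. Then $p^2e^{2F(s+\rho_0)}\le p^{1+2\rho_0}$, and
$$[\langle U_1^s;U_1\ge1\rangle]\le2^{-r\rho_0}(1+e^{-2F})^{n\rho_0}\big(q^2+2^{1+\rho_0}pq+p^2e^{2F(s+\rho_0)}\big)^n=e^{-Np(\chi_0+o(1))}.$$
Fix a matrix that does at least as well as this average. For the second level,
$$\langle U_2^s;U_2\ge1\rangle\le\langle U_2^{1/2}\rangle=(4pq)^{n_2}\le e^{-Np\chi_0}.$$
The sum of these two estimates bounds both $\bar P$ and $\langle U^s;U\ge1\rangle$. Together with (8), this gives
$$E\ge p(\chi_0-o(1)),\qquad G_2\ge(1-4\rho_0)\,p(\chi_0-o(1)). \tag{31}$$

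The codewords are distinct because $\bar P<1$, so the outer code has codimension $r$. At least $2^{k_1-r}-1$ nonzero codewords are therefore supported on the pairs with exactly one flip. Each of them has likelihood ratio one. Thus $\bar P\ge\Pr(k_1>r)$, and the binomial tail gives
$$E\le\tfrac12D(2^{1+\rho_0}p\,\|\,2pq)=p(\chi_0+o(1)).$$

The same codewords show that, for every $\lambda$ and every $\rho\ge2\rho_0$,
$$\langle T_\lambda^\rho\rangle\ge\tfrac12\big(\langle2^{2\rho_0(k_1-r)}\rangle-1\big)=\tfrac12\big(e^{-Np(\chi(2\rho_0)+o(1))}-1\big).$$
This exceeds one for small $p$ and large $N$. For $\rho<2\rho_0$ and $\lambda=1/(1+\rho)$, the bound $U_2\ge e^{-2Fn_2}$ gives $T_\lambda^\rho\ge e^{-4\rho_0Fn_2}$. Since $F\sim-\ln(4pq)$, we find
$$G_1\le4\rho_0\,p(\chi_0+o(1)). \tag{32}$$
As $\rho_0$ can be taken arbitrarily small, we arrive at the following.

**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently small $p$, there is a sequence of two-level linear codes with error exponent $E>0$ such that*
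$$G_1\le\varepsilon E,\qquad G_2\ge(1-\varepsilon)E .$$

### 4.3. Discussion

Theorems 1 and 2 determine exactly at which exponents the second parameter can matter for linear codes. It improves the exponent of some code for every $0<E<E_{\rm cr}$, and of no code for $E\ge E_{\rm cr}$. In the language of [9], $g_1$ is the exponent given by the solution with one-step replica symmetry breaking. The constraint $\lambda=1/(1+\rho)$ forces the first level into the paramagnetic phase, and the term $\rho D(\delta\|p_\rho)$ in (27) accounts for the resulting loss.

Obuchi *et al* also introduced a modified inequality with separate parameters for each level. They reported that it agrees with the original inequality in their two-level calculation. This agreement does not extend to all two-level codes. By (25), the modified inequality gives the exact exponent $E$ for the codes of Theorems 2 and 3, whereas the original one can give only order $E^{3/2}$. The same limitation applies to every bound obtained by relaxing $\langle T_\lambda^\rho\rangle$ for the code as a whole.

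## 5. Conclusion

We determined the worst-case accuracy of Gallager's two-parameter bound on the BSC in the limit of a small maximal-error exponent. The answer is the law (30), and two hierarchical levels suffice to attain it. We also showed that the second parameter can improve the final exponent throughout $0<E<E_{\rm cr}$, and by an unbounded factor as $p\to0$.

Some questions remain open. We have not found $\Gamma(E)$ exactly for a fixed $0<E<E_{\rm cr}$. For the one-parameter bound, the worst case also has order $E^{3/2}$, but our estimates of its constant differ by the factor $16/27$. Finally, we do not know whether every linear code can be divided into subexponentially many parts so that separate two-parameter bounds recover its exponent.

## Appendix. Proof of inequality (14)

The case $Q_0=Q_1=0$ is trivial. Otherwise, by symmetry and homogeneity, we may assume that $Z_0=1$ and $Z_1=e^{-\xi}$, where $0\le\xi\le b$ and $b=\lambda F$. Put $u=\rho\xi\le\xi$, and define
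$$\psi(v)=D\Big(\frac1{1+e^{b-v}}\Big\|p\Big).$$
Then $\psi(0)=D_\rho$. Since $F=(1+\rho)b$,
$$\psi'(v)=\frac{\rho b+v}{4\cosh^2\frac{b-v}2}.$$

The left-hand side of (14) equals $\omega_0\psi(-u)+\omega_1\psi(u)$, where
$$\omega_0=Q_0(1+e^{-b-u}),\qquad\omega_1=Q_1(e^{-u}+e^{-b}),\qquad\omega_0+\omega_1=Z_0^{1+\rho}+Z_1^{1+\rho}.$$
It therefore suffices to show that
$$\omega_1\int_0^u\psi'(v)\,dv\le\omega_0\int_0^u\psi'(v-u)\,dv. \tag{A.1}$$
If $\xi=b$, then $Q_1=0$, and (A.1) holds because $\psi'\ge0$ on $[-\rho b,0]$.

Suppose that $\xi<b$. The function $\psi'$ is positive and log-concave on $(-\rho b,\infty)$. Hence, for $v\ge0$,
$$\frac{\psi'(v)}{\psi'(v-u)}\le\frac{\psi'(0)}{\psi'(-u)}=\frac b{b-\xi}\,\frac{\cosh^2\frac{b+u}2}{\cosh^2\frac b2}.$$
Solving for $Q_1/Q_0$ in terms of $Z_1/Z_0$ gives
$$\frac{\omega_1}{\omega_0}=\frac{\sinh\frac{b-\xi}2\,\cosh\frac{b-u}2}{\sinh\frac{b+\xi}2\,\cosh\frac{b+u}2}.$$
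The product of the last two expressions depends on $u$ only through
$$\cosh\tfrac{b-u}2\cosh\tfrac{b+u}2=\tfrac12(\cosh b+\cosh u),$$
which does not decrease when $u$ is replaced by $\xi$. Therefore
$$\frac{\omega_1\psi'(v)}{\omega_0\psi'(v-u)}\le\frac{\sinh(b-\xi)}{b-\xi}\,\frac b{2\tanh\frac{b+\xi}2\cosh^2\frac b2}\le\frac{\sinh b}{2\tanh\frac b2\cosh^2\frac b2}=1 .$$
The last inequality holds because $\sinh x/x$ and $\tanh x$ increase for $x>0$. This proves (A.1).
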